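# Loop-Erased Speedy Q-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The analysis of speedy Q-learning rests on a telescoping sum, which requires all state-action pairs to share a clock. We ask whether its guarantee can be kept along a single trajectory, with the number of rounds replaced by the number of visits. We show that it can, for a variant that processes transitions as loop erasure removes them and uses the clock of the *next* state. On an MDP with $n$ state-action pairs, this online algorithm stores $O(n)$ numbers and takes amortized constant time per step. For rewards in $[0,1]$, horizon $\beta=1/(1-\gamma)$ and any fixed stationary behavior policy, it estimates $Q^*$ with high probability to within $\tilde O(\sqrt{\beta^3/N}+\beta^3/N)$, where $N$ is the smallest visit count. The bound involves no mixing time or cover time and does not need irreducibility. If the behavior policy may change even once, we show that a guarantee in terms of visit counts alone requires $\Omega(n^2)$ bits of memory.

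## 1 Introduction

Speedy Q-learning (SQL), due to Azar, Munos, Ghavamzadeh and Kappen [2], is a model-free algorithm for estimating the optimal action-value function of a discounted Markov decision process (MDP). After $T$ synchronous rounds its error is $\tilde O(\beta^2/\sqrt T)$. It averages differences of successive estimates, and because these differences telescope, early inaccurate estimates cancel.

Along a trajectory, pairs are updated at different times and the cancellation is lost. The known bound for asynchronous SQL is multiplied by the cover time [3]. Later bounds for model-free control use the stationary distribution together with a mixing or hitting time [9, 10, 12, 17]. A model-based estimate needs none of these quantities, since it is accurate as soon as each pair has been seen often enough. Can the cancellation in SQL be recovered without a common clock, so that visit counts alone determine the error?

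We answer this question with *loop-erased speedy Q-learning* (LSQL). For any fixed stationary behavior policy and $\epsilon\le1$, LSQL is $\epsilon$-accurate with high probability once each pair has been visited $\tilde O(\beta^3/\epsilon^2)$ times. Up to logarithms, this is the minimax number of samples for a generative model [4]. Our main bound is local: the error at a pair depends only on the counts at that pair and along an optimal policy started from it. The proof rearranges the erased cycles into a path of the time-reversed chain, without changing the output of the algorithm. Along that path the noise is a martingale.

Several ingredients have been used before. UCB momentum Q-learning [11] makes momentum terms cancel by storing a value vector for each pair. Monte-Carlo graph search [5] passes clipped corrections between visit-count averages. Monotone lower estimates with Bernstein penalties come from [13, 17], and truncated increments from [8]. Reverse experience replay [1] reverses buffers whose length depends on the mixing time, and the loop estimator [6] uses excursions to evaluate a fixed policy. Our rearrangement is an instance of the correspondence between walks and heaps of cycles [14, 16], which Fredes and Marckert [7] combined with cycle reversal to study spanning trees. To our knowledge, its use to remove mixing assumptions from a learning algorithm is new.

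Section 2 fixes notation. Section 3 gives the algorithm, the results and a comparison with earlier bounds. The proofs are in Section 4, and Section 5 lists open questions.

## 2 Preliminaries

Consider an MDP $(\mathcal X,\mathcal A,P,r,\gamma)$ with $\gamma\in(0,1)$. Put $\mathcal Z=\mathcal X\times\mathcal A$, $\beta=1/(1-\gamma)$ and $\bar\gamma=(1+\gamma)/2$. We write $Pf(z)=\sum_yP(y|z)f(y)$ and $\mathcal MQ(x)=\max_aQ(x,a)$, and $\|\cdot\|$ for the supremum norm. The optimal values satisfy $Q^*=r+\gamma PV^*$ and $V^*=\mathcal MQ^*$.

Let $\sigma^2(z)$ be the variance of $V^*(y)$ under $y\sim P(\cdot|z)$. Fix a deterministic optimal policy $\pi^*$. Under $\mathbb E^*_z$, the sequence of pairs $z_0,z_1,\dots$ starts at $z$ and then follows $\pi^*$.

**Assumption 1 (MDP regularity).** The set $\mathcal Z$ has $n<\infty$ elements, and the rewards are deterministic and lie in $[0,1]$.

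**Assumption 2 (Stationary behavior).** The learner observes $x_0,a_0,x_1,\dots,x_T$ and the corresponding rewards. The initial state is arbitrary, and $a_t\sim\pi_b(\cdot|x_t)$ for a fixed, unknown policy $\pi_b$.

The resulting chain may be periodic or reducible. Let $N(z)$ be the number of $t<T$ with $(x_t,a_t)=z$, and let $N_{\min}=\min_zN(z)$. The letter $C$ denotes universal constants, and $\tilde O$ hides logarithmic factors.

## 3 Loop-Erased Speedy Q-Learning

### 3.1 The LSQL Algorithm

The SQL iterate is the average of the targets $r+\gamma\Delta_k(y_k)$, where $y_k$ is the sampled next state and

$$\Delta_k=k\,\mathcal MQ_k-(k-1)\,\mathcal MQ_{k-1}.$$

We call these quantities *increments*. The sum $\Delta_1+\dots+\Delta_k$ equals $k\,\mathcal MQ_k$, which involves only the latest estimate.

In LSQL each state issues increments on its own clock, and each increment goes to one pair that leads to that state. Increments are capped at $\beta$, and any excess is carried over. A transition is used only once it belongs to an erased cycle.

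> **Algorithm 1: LSQL**
>
> **Input:** discount factor $\gamma$ and confidence parameter $\iota$. All variables start at $0$, and the stack is empty.
>
> Push each observed transition $(x_t,a_t,x_{t+1})$ on the stack. If a transition on the stack starts at $x_{t+1}$, pop it together with all those above it. They form a cycle, which is processed in two steps.
>
> 1. For each state $y$ on the cycle:
>    - $k(y):=k(y)+1$
>    - $\Delta(y):=\min\{\beta,\ k(y)V(y)-W(y)\}$
>    - $W(y):=W(y)+\Delta(y)$
> 2. For each transition $(x,a,y)$ on the cycle, with $z=(x,a)$:
>    - $J(z):=J(z)+1$, $\ S(z):=S(z)+\Delta(y)$, $\ S_2(z):=S_2(z)+\Delta(y)^2$
>    - $R:=S_2(z)-S(z)^2/J(z)$
>    - $Q(z):=\max\big\{Q(z),\ r(z)+\gamma\big(S(z)-12\sqrt{\iota R}-12\beta\iota\big)/J(z)\big\}$
>    - $V(x):=\max\{V(x),Q(z)\}$
>
> **Return** $Q_T$, the table $Q$ after $T$ transitions.

Between steps the stack is a self-avoiding path, so LSQL stores $O(n)$ numbers. Each transition is pushed once and popped at most once, so the total running time is $O(n+T)$.

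As long as the cap is inactive, the increments of $y$ telescope as in SQL. We will show that each pair receives a fixed share of them, up to martingale noise, whenever they happen to be issued. Only their total then matters.

### 3.2 Main Theoretical Results

For $m:\mathcal Z\to\{0,1,2,\dots\}$, define

$$w(z)=\min\left\{\beta,\ C_0\left(\sigma(z)\sqrt{\frac{\iota}{m(z)}}+\frac{\beta^2\iota^2}{m(z)}\right)\right\},$$

with $w(z)=\beta$ when $m(z)=0$. Here $C_0$ is a sufficiently large universal constant.

**Theorem 1.** *Let Assumptions 1 and 2 hold. Fix $T\ge1$, $\delta\in(0,1)$, $\iota\ge\log(30nT^2/\delta)$ and a deterministic function $m$. With probability at least $1-\delta$, we have $Q_T\le Q^*$, and if $N(z)\ge m(z)$ for all $z$, then also*

$$Q^*(z)-Q_T(z)\le\mathbb E^*_z\sum_{t\ge0}\bar\gamma^{\,t}\,w(z_t)\qquad\text{for all }z\in\mathcal Z.$$

The algorithm does not use $m$. Since $m$ may vanish, the theorem also covers trajectories that miss part of the MDP. Constant functions $m$ give the following bound.

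**Corollary 1 (Visit-count bound).** *Under Assumptions 1 and 2, if $\iota\ge\log(30nT^3/\delta)$, then with probability at least $1-\delta$,*

$$\|Q^*-Q_T\|\le C\left(\sqrt{\frac{\beta^3\iota}{N_{\min}}}+\frac{\beta^3\iota^2}{N_{\min}}\right).$$

When the chain of pairs is irreducible, let $\mu_{\min}$ be its smallest stationary probability and $t_{\rm hit}$ its largest expected hitting time.

**Corollary 2 (PAC bound).** *Suppose in addition that the chain of pairs is irreducible and that $\epsilon\in(0,1]$. With $\iota=\log(60nT^3/\delta)$, a trajectory of length*

$$T=\tilde O\left(\frac{\beta^3}{\mu_{\min}\epsilon^2}+t_{\rm hit}\right)$$

*suffices for $\|Q^*-Q_T\|\le\epsilon$ with probability at least $1-\delta$.*

Without Assumption 2, no algorithm with small memory has a guarantee of this kind.

**Theorem 2.** *For each $M\ge1$ there is a finite family of MDPs with $2M+3$ states, two actions and $\gamma=1/2$, together with two stationary policies, with the following property. Run the first policy for $H$ excursions from the initial state, and then the second for $H$ excursions. Then $N_{\min}\to\infty$ in probability as $H\to\infty$. However, for every $H$, a one-pass algorithm whose error is below $1/(16M)$ with probability at least $2/3$ on each member of the family needs at least $M^2/13$ bits of memory.*

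### 3.3 Relation to Existing Results

#### 3.3.1 A Comparison with Asynchronous Q-Learning

Table 1 lists known bounds for a single trajectory, where $t_{\rm mix}$ and $t_{\rm cover}$ are the mixing and cover times. Since $t_{\rm hit}=\tilde O(t_{\rm mix}/\mu_{\min})$, LSQL keeps the leading term of variance-reduced Q-learning and improves its additive term by at least a factor $\beta$, up to logarithms. It also needs no step size or epoch length tuned to the chain. The remaining term $t_{\rm hit}$ is, up to a logarithm, the time needed to see every pair once from the worst starting point.

**Table 1.** Trajectory length and memory sufficient for error $\epsilon\le1$, omitting logarithms.

| Method | Trajectory length | Memory |
|---|---|---|
| Asynchronous SQL [3] | $t_{\rm cover}\beta^4/\epsilon^2$ | $n$ |
| Q-learning [9] | $\beta^4/(\mu_{\min}\epsilon^2)+\beta t_{\rm mix}/\mu_{\min}$ | $n$ |
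| Variance-reduced Q-learning [10] | $\beta^3/(\mu_{\min}\epsilon^2)+\beta t_{\rm mix}/\mu_{\min}$ | $n$ |
| Model-based, from [4] | $\beta^3/(\mu_{\min}\epsilon^2)+t_{\rm hit}$ | $n\min\{\lvert\mathcal X\rvert,\beta^3/\epsilon^2\}$ |
| LSQL | $\beta^3/(\mu_{\min}\epsilon^2)+t_{\rm hit}$ | $n$ |

Peng [12] recently analyzed ordinary Q-learning in terms of hitting times. With constant step sizes, that algorithm remains subject to the $\beta^4$ lower bound of [9]. Pessimistic Q-learning [17] needs coverage only of an optimal policy, as Theorem 1 does, but its bounds depend on $t_{\rm mix}$. It also controls the loss of the learned policy, whereas our results concern the estimate of $Q^*$.

#### 3.3.2 LSQL vs. Model-Based Q-Value Iteration

The successive next states of a pair are i.i.d. The generative-model bound of [4] therefore applies to a model built from the first $\tilde O(\beta^3/\epsilon^2)$ transitions of each pair. For $\epsilon\le1$, LSQL has the same guarantee up to logarithms, without storing or solving a model. The model-based guarantee also holds when the behavior changes over time. Theorem 2 shows that this extra generality requires more memory.

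## 4 Analysis

The proof of Theorem 1 has four steps. (i) Lemma 1 bounds the increments issued by one state. (ii) Lemmas 2 and 3 reverse time and show that each pair receives its share of them. (iii) Lemma 4 shows that the estimates stay below $Q^*$. (iv) Lemma 5 gives a recursion for the error, which we solve by a maximum principle.

Let $K(y)\le T+1$ be the number of occurrences of $y$ in $x_0,\dots,x_T$. LSQL processes either $K(y)-1$ or $K(y)$ cycles through $y$. Let $v_k(y)$ be the value of $V(y)$ after $k$ of them. For $1\le k\le K(y)$, omitting the argument $y$, set

$$\Delta_k=\min\{\beta,\ kv_{k-1}-W_{k-1}\},\qquad W_k=\sum_{i\le k}\Delta_i,\qquad d_k=\Delta_k-V^*.$$

These are the increments of $y$, although the last may not have been issued. Define

$$G(y)=\max_{1\le k\le K(y)}k\big(V^*(y)-v_{k-1}(y)\big),$$

with $G(y)=0$ if $K(y)=0$.

**Lemma 1 (Stability).** *For each state and each $1\le k\le K$, we have $0\le v_{k-1}\le\Delta_k\le\beta$. If $v_{k-1}\le V^*$, then*

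$$0\le-\sum_{i\le k}d_i\le G\qquad\text{and}\qquad\sum_{i\le k}|d_i|\le2\iota G.$$

*Proof.* Increments are at most $\beta$ and $1+\gamma\beta=\beta$, so the nondecreasing sequence $v_k$ lies in $[0,\beta]$. By construction $W_k\le kv_{k-1}$. Monotonicity gives $W_{k-1}\le(k-1)v_{k-1}$, and hence $\Delta_k\ge v_{k-1}$.

Now suppose $v_{k-1}\le V^*$. For $i\le k$ put $u_i=iV^*-W_i\ge0$. If $\Delta_i=\beta$, then $u_i\le u_{i-1}$. Otherwise $u_i=i(V^*-v_{i-1})\le G$. Since $u_0=0$ and $u_k=-\sum_{i\le k}d_i$, the first bound follows.

As $\sum_{i\le k}d_i\le0$, the positive parts of the $d_i$ sum to at most their negative parts. The negative part of $d_i$ is at most $V^*-v_{i-1}\le G/i$. Finally, $\sum_{i\le T+1}1/i\le\iota$. ∎

View each transition $(x,a,y)$ as an edge from $x$ to $y$. Add a vertex $\partial$, and close the trajectory into an excursion $\omega$ with the edges $\partial\to x_0$ and $x_T\to\partial$. Loop erasure of $\omega$ pops cycles $C_1,\dots,C_L$. The last is the only one through $\partial$, and the others are those processed by LSQL.

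When a walk is about to leave a vertex, no edge leaving that vertex is on the stack. Therefore

$$\text{the $k$th departure from a vertex belongs to the $k$th popped cycle through it.}\tag{1}$$

A *backward walk* crosses edges against their direction. Loop erasure and (1) apply to such walks as well.

**Lemma 2 (Reversal).** *There is an injective map from excursions $\omega$ to backward excursions $\omega'$ from $\partial$ such that $\omega'$ pops the same cycles as $\omega$, and the cycles through any given vertex are popped in the same order.*

*Proof.* We construct $\omega'$ while erasing its loops. Let $\ell(y)$ be the smallest index of a cycle through $y$ that $\omega'$ has not yet popped. Start at $\partial$, and stop on returning there. From $y$, cross backwards the edge of $C_{\ell(y)}$ that enters $y$.

We maintain the invariant that an edge on the stack that was crossed from $y$ belongs to $C_{\ell(y)}$. If that edge led to $x$, then $C_{\ell(y)}$ contains $x$. Thus $\ell(x)$ is defined, so the walk can continue, and $\ell(x)\le\ell(y)$.

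When the walk closes a cycle, $\ell$ must therefore be constant on it. The cycle is then some $C_i$, and it is the first unpopped cycle at each of its vertices. Popping it changes $\ell$ only at those vertices, and no edge remaining on the stack was crossed from one of them. This preserves the invariant and the order at each vertex.

There are finitely many cycles, so the walk returns to $\partial$ and pops $C_L$. Each $C_i$ with $i<L$ shares a vertex with a later cycle, namely the one containing the edge that $\omega$ takes just after popping $C_i$. By downward induction on $i$, all the cycles have been popped.

Finally, $\omega'$ determines the ordered list of cycles at each vertex. By (1), these lists determine all departures of $\omega$, and hence $\omega$. ∎

Processing a cycle reads and changes only the variables of its own states and pairs, so disjoint cycles commute. Thus **LSQL produces the same increments and estimates when the cycles are processed in the order of $\omega'$.** We use this order from now on.

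Let $\theta=1/(T+1)$. Give the edge $(x,a,y)$ probability $(1-\theta)\pi_b(a|x)P(y|x,a)$, each edge $x\to\partial$ probability $\theta$, and the edge $\partial\to x_0$ probability $1$. Call these probabilities $p(e)$. They define an irreducible chain on the vertices reachable from $\partial$. Let $\nu$ be its stationary distribution.

The reversed chain, when at $y$, crosses an edge $e:x\to y$ backwards with probability $\nu(x)p(e)/\nu(y)$. For $e=(x,a,y)$ and $z=(x,a)$, denote this probability by $q(z|y)$. Set $q(z|y)=0$ if $x$ or $y$ is unreachable.

Let $K_s(y)$ be the number of departures from $y$ in the first $s$ steps of $\omega'$. We say that the edge crossed at the $k$th departure from $y$ *carries* $\Delta_k(y)$. By (1), this is the increment used when that transition is processed. For a function $h$, let $\Sigma_s(z,h)$ be the sum of $h(y,\Delta)$ over the transitions $(z,y)$ crossed in the first $s$ steps, where $\Delta$ is the increment carried.

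**Lemma 3 (Backward concentration).** *Fix $z$ and a bounded function $h:\mathcal X\times[0,\beta]\to\mathbb R$. With probability at least $1-3(T+1)e^{-\iota}$, for all $s$,*

$$\Sigma_s(z,h)\le\sum_yq(z|y)\sum_{k\le K_s(y)}\big(e^{h(y,\Delta_k(y))}-1\big)+\iota.\tag{2}$$

*Proof.* First let $\omega'$ be a random excursion of the reversed chain, and process its cycles as they are popped. At the $k$th departure from $y$, the first $k-1$ cycles through $y$ have been processed. So $\Delta_k(y)$ is known before the edge is drawn.

The drawn edge is $(z,y)$ with probability $q=q(z|y)$, and $1+q(e^h-1)\le\exp(q(e^h-1))$. Hence the exponential of $\Sigma_s(z,h)$ minus the double sum in (2) is a nonnegative supermartingale starting at $1$. Ville's inequality states that such a process ever exceeds $e^\iota$ with probability at most $e^{-\iota}$.

We now transfer this bound to the trajectory. The factors $\nu$ cancel around every cycle. So the image of a trajectory of probability $u$ has probability $\theta(1-\theta)^Tu\ge u/(3(T+1))$ under the reversed chain. The claim follows from injectivity. ∎

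The stack of $\omega'$ contains at most one transition from any pair $z$. Consequently:

$$\begin{gathered}\text{if $z$ receives its $j$th update at step $s$, then $\Sigma_s(z,h)$ consists of}\\ \text{the terms of its first $j$ updates and at most one other term.}\end{gathered}\tag{3}$$

**The good event.** Set

$$\eta=\frac1{20\beta},\qquad\rho=\frac{\eta}{10\iota},\qquad\Lambda=\{2^{-i}/\beta:1\le i\le T\},$$

and note that $\gamma(1+\eta)^5\le\bar\gamma$. Let $\Phi(z)$ be the right side of the bound in Theorem 1, and put $\phi(x)=\min\{\beta,\Phi(x,\pi^*(x))\}$. These functions are deterministic, and

$$\Phi\ge w+\bar\gamma P\phi.\tag{4}$$

For a pair $z=(x,a)$, write $c=PV^*(z)$, $f=V^*-c$ and $b=\pi_b(a|x)$. With $d=\Delta-V^*(y)$, we require (2) for the $T+3$ functions

$$h_\lambda=\log\frac{1+\lambda(\Delta-c)}{1+\lambda f(y)}\ \ (\lambda\in\Lambda),\qquad h'=\frac\rho\beta(\rho|d|-d),\qquad h^\psi=-\frac\eta\beta\psi(y),$$

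where $\psi$ is either $\phi$ or the constant function $\beta$.

Let $y_1,y_2,\dots$ be the successive next states of $z$ in the original trajectory. Let $j_k$ count the occurrences of $a$ among the first $k$ actions at $x$. We may generate the next states and the actions in advance, as infinite i.i.d. sequences. By (1) and Lemma 2, the $i$th update of $z$ uses $y_i$, and $z$ has had $j_k$ updates after $k$ processed cycles through $x$. We require, for all $j\le T$, $k\ge0$ and $\lambda\in\Lambda$,

$$\sum_{i\le j}\log(1+\lambda f(y_i))\le\iota,\tag{5}$$

$$-\sum_{i\le j}f(y_i)\le\sigma(z)\sqrt{2j\iota}+\beta\iota,\qquad\sum_{i\le j}f(y_i)^2\le2j\sigma^2(z)+\beta^2\iota,\tag{6}$$

$$\sum_{i\le j}\phi(y_i)\le(1+\eta)jP\phi(z)+\beta\iota/\eta,\tag{7}$$

$$j_k\le(1+\eta)kb+\iota/\eta,\qquad kb\le(1+\eta)(j_k+\iota/\eta).\tag{8}$$

For each $\lambda$, (5) fails with probability at most $e^{-\iota}$ by Ville's inequality. For each $j$, the same holds for the first part of (6) by Bernstein's inequality. The other four bounds each fail with probability at most $e^{-\iota}$. They follow from Ville's inequality and the estimates $e^t\le1+(1+\alpha)t$ and $e^{-t}\le1-t/(1+\alpha)$ for $0\le t\le\alpha\le1$, with $\alpha=1$ or $\alpha=\eta$.

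Summing over all pairs, the total failure probability is at most

$$n\big[3(T+1)(T+3)+2T+4\big]e^{-\iota}\le30nT^2e^{-\iota}\le\delta.$$

We work on the good event until the end of the proof of Theorem 1.

**Lemma 4 (Pessimism).** *At all times $Q\le Q^*$ and $V\le V^*$.*

*Proof.* We use induction over the cycles. Suppose the claim holds before the cycle popped at step $s$, and that this cycle gives $z$ its $j$th update. Let $\Delta^{(1)},\dots,\Delta^{(j)}$ be the increments that $z$ has received.

We have $e^{h_\lambda}-1=\lambda d/(1+\lambda f(y))$, and the denominator is positive and depends only on $y$. By Lemma 1 and the induction hypothesis, the double sum in (2) is therefore nonpositive. Since $|h_\lambda|\le\log3$, combining (2), (3) and (5) gives

$$\sum_{i\le j}\log\big(1+\lambda(\Delta^{(i)}-c)\big)\le2\iota+\log3\le3\iota.$$

Put $X=S(z)-jc$. It suffices to show that $X\le12\sqrt{\iota R}+12\beta\iota$, because the new candidate for $Q(z)$ is then at most $r(z)+\gamma c=Q^*(z)$.

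We may assume $X>0$. Then $\sum_i(\Delta^{(i)}-c)^2=R+X^2/j\le R+\beta X$. Using $\lambda\beta\le1/2$ and $\log(1+t)\ge t-t^2$ for $|t|\le1/2$, we obtain

$$X\le2\lambda R+6\iota/\lambda\qquad\text{for all }\lambda\in\Lambda.$$

Let $\lambda^*=\sqrt{3\iota/R}\in(0,\infty]$. If $\lambda^*\ge1/(2\beta)$, the choice $\lambda=1/(2\beta)$ gives $X\le2\sqrt{3\iota R}+12\beta\iota$. Otherwise, since $R\le T\beta^2$, some $\lambda\in\Lambda$ lies in $(\lambda^*/2,\lambda^*]$, and it gives $X\le6\sqrt{3\iota R}$. Either bound suffices. ∎

Let $Q^{(j)}(z)$ be the entry $Q(z)$ after $j$ updates.

**Lemma 5 (Error propagation).** *For each $z$ and each $j$ up to its final number of updates,*

$$j\big(Q^*(z)-Q^{(j)}(z)\big)\le F(z):=\gamma(1+\eta)\sum_yq(z|y)G(y)+C\big(\sigma(z)\sqrt{N(z)\iota}+\beta^2\iota^2\big).$$

*Proof.* The case $j=0$ is trivial. Otherwise put $d^{(i)}=\Delta^{(i)}-V^*(y_i)$. By the update rule, the left side is at most

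$$\gamma\Big[-\sum_{i\le j}f(y_i)-\sum_{i\le j}d^{(i)}+12\sqrt{\iota R}+12\beta\iota\Big].\tag{9}$$

We have $R\le\sum_i(f(y_i)+d^{(i)})^2$ and $|d^{(i)}|\le\beta$. The triangle and AM–GM inequalities give

$$12\sqrt{\iota R}\le12\sqrt{\iota\sum_if(y_i)^2}+\rho\sum_i|d^{(i)}|+36\beta\iota/\rho.$$

By (6), the terms involving $f$ contribute at most $C(\sigma(z)\sqrt{j\iota}+\beta\iota)$ to (9).

It remains to bound $\sum_i(\rho|d^{(i)}|-d^{(i)})$. Since $|h'|\le2\rho|d|/\beta\le1$,

$$e^{h'}-1\le h'+h'^2\le\frac\rho\beta(5\rho|d|-d).$$

Apply (2) at the step $s$ of the $j$th update. The extra term in (3) costs at most $\beta$, so

$$\sum_{i\le j}\big(\rho|d^{(i)}|-d^{(i)}\big)\le\sum_yq(z|y)\sum_{k\le K_s(y)}\big(5\rho|d_k(y)|-d_k(y)\big)+\frac{\beta\iota}\rho+\beta.$$

By Lemmas 1 and 4, the inner sum is at most $(10\rho\iota+1)G(y)=(1+\eta)G(y)$. Since $\beta\iota/\rho=200\beta^2\iota^2$, the lemma follows. ∎

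**Proof of Theorem 1.** Lemma 4 gives $Q_T\le Q^*$. Suppose that $N\ge m$. For visited states put $\xi(x)=G(x)/K(x)\in[0,\beta]$, and let

$$D=\max\Big\{0,\ \max_{x\text{ visited}}\big(\xi(x)-\phi(x)\big)\Big\}\le\beta.$$

We will show that $D=0$.

Apply (2) to $h^\psi$ at the last step of $\omega'$, when all $N(z)$ transitions from $z$ have been crossed. Using $1-e^{-t}\ge t/(1+\eta)$ on $[0,\eta]$, and then (7), which is trivial for a constant function, we get

$$\sum_yq(z|y)K(y)\psi(y)\le(1+\eta)\Big(\sum_{i\le N(z)}\psi(y_i)+\frac{\beta\iota}\eta\Big)\le(1+\eta)^2N(z)P\psi(z)+C\beta^2\iota.$$

Since $G\le K\cdot(\phi+D)$, the two choices of $\psi$ give

$$\sum_yq(z|y)G(y)\le(1+\eta)^2N(z)\big(P\phi(z)+D\big)+C\beta^2\iota.$$

Put $F^+=(1+\eta)^2F+100\beta^2\iota$. None of the constants so far depends on $C_0$. We may therefore choose $C_0$ large enough that

$$F^+(z)\le N(z)\big[\bar\gamma(P\phi(z)+D)+w(z)\big]\qquad\text{whenever }w(z)<\beta.\tag{10}$$

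Here we used that $w(z)<\beta$ implies $N(z)\ge m(z)\ge1$.

Next take a visited state $x$, the pair $z=(x,\pi^*(x))$ and $1\le k\le K(x)$. Put $j=j_{k-1}$. Then $v_{k-1}(x)\ge Q^{(j)}(z)$, and (8) gives $kb\le(1+\eta)j+3\iota/\eta$. By Lemma 5,

$$kb\big(V^*(x)-v_{k-1}(x)\big)\le(1+\eta)F(z)+3\beta\iota/\eta.$$

Maximizing over $k$ gives the same bound on $bG(x)$. By (8) we also have $N(z)\le(1+\eta)bK(x)+\iota/\eta$. Hence

$$N(z)\xi(x)\le(1+\eta)bG(x)+\beta\iota/\eta\le F^+(z).\tag{11}$$

Suppose that $D>0$, and let $x$ attain it. Then $\phi(x)<\beta$, so $\phi(x)=\Phi(z)$ and $w(z)<\beta$. By (11), (10) and (4),

$$\phi(x)+D=\xi(x)\le\phi(x)+\bar\gamma D,$$

which is impossible. Thus $D=0$.

Finally, let $z$ be any pair. If $w(z)=\beta$, the claimed bound is trivial. Otherwise, $z$ has had at least $N(z)-1$ updates and $0\le Q^*-Q_T\le\beta$, so Lemma 5 gives

$$N(z)\big(Q^*(z)-Q_T(z)\big)\le F(z)+\beta\le F^+(z).$$

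Now (10) and (4) yield $Q^*(z)-Q_T(z)\le\Phi(z)$. ∎

**Proof of Corollary 1.** We use the total variance argument of [4]. For $t\ge1$, put $A_t=\mathbb E_z^*\,Q^*(z_t)^2\in[0,\beta^2]$. Since $PV^*\ge Q^*-r\ge0$, we have $(PV^*)^2\ge(Q^*)^2-2\beta$, and so

$$\mathbb E^*_z\sigma^2(z_t)\le A_{t+1}-A_t+2\beta.$$

Summation by parts, together with $\sum_t\bar\gamma^t=2\beta$ and $\sigma^2(z_0)\le\beta^2$, gives $\mathbb E_z^*\sum_t\bar\gamma^t\sigma^2(z_t)\le6\beta^2$. By Cauchy–Schwarz, $\mathbb E_z^*\sum_t\bar\gamma^t\sigma(z_t)\le\sqrt{12\beta^3}$.

Apply Theorem 1, with failure probability $\delta/T$, to each constant $m\in\{1,\dots,T\}$, and take $m=N_{\min}$. If $N_{\min}=0$, there is nothing to prove. ∎

**Proof of Corollary 2.** By Corollary 1 with $\delta/2$, it suffices that each pair is visited $N_0=\lceil C\beta^3\iota^2/\epsilon^2\rceil$ times with probability at least $1-\delta/2$. Mean return times are at most $1/\mu_{\min}$. So from any start, collecting $N_0$ transitions from a given pair takes expected time at most $\tau=t_{\rm hit}+N_0/\mu_{\min}$.

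By Markov's inequality, each block of $\lceil2\tau\rceil$ steps achieves this with conditional probability at least $1/2$. By a union bound over pairs, $\lceil\log_2(2n/\delta)\rceil$ blocks suffice. Since $\iota$ is logarithmic in $T$, this gives the stated length. ∎

**Proof of Theorem 2.** We reduce from the index problem of one-way communication. The states are $o$ (the initial state), $g$, $u_1,\dots,u_M$ and $y_0,\dots,y_M$. The reward is $1$ at $g$ and $0$ elsewhere. An MDP in the family is specified by $B\in\{0,1\}^{M\times M}$ and $l\in\{1,\dots,M\}$:

- At $o$, action $0$ leads to a uniformly chosen $u_i$, and action $1$ to a uniformly chosen $y_j$.
- At $u_i$, either action draws $j$ uniformly from $\{1,\dots,M\}$. It leads to $y_j$ if $B_{ij}=1$, and to $y_0$ otherwise.
- The pair $(y_l,1)$ leads to $g$. All remaining pairs lead to $o$.

The first policy is uniform at the states $u_i$ and takes action $0$ elsewhere. The second takes action $1$ at $o$ and is uniform elsewhere. Every pair has positive probability in an excursion of one of the two policies, so $N_{\min}\to\infty$. The law of the first phase depends only on $B$, and that of the second only on $l$.

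Let $v=V^*(o)\le1/2$. Then $V^*(y_l)=1/2+v/4$, and $V^*(y_j)=v/2$ for $j\ne l$. Hence

$$Q^*(u_i,0)-\tfrac12Q^*(y_0,0)=\frac{B_{il}}{2M}\Big(\frac12-\frac v4\Big),$$

which is either $0$ or at least $3/(16M)$. An estimate with error below $1/(16M)$ therefore determines $B_{il}$.

Let $B$ be uniform, and let $Y$ be the memory content after the first phase. Given $Y$, we can simulate the second phase for any $l$, and so recover any chosen $B_{il}$ with probability at least $2/3$. Write $I$ for mutual information and $h_2$ for binary entropy, both in bits. By independence of the entries and Fano's inequality,

$$I(B;Y)\ge\sum_{i,l}I(B_{il};Y)\ge\big(1-h_2(1/3)\big)M^2>M^2/13.$$

The number of bits of memory is at least $I(B;Y)$. ∎

## 5 Conclusions and Future Work

The cancellation behind SQL does not need a common clock. Under a fixed stationary behavior policy, each state can issue its own telescoping increments, and loop erasure distributes them in the right proportions. The resulting online algorithm stores $O(n)$ numbers, and its error is controlled by visit counts alone.

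Two limitations remain. For $\epsilon>1$ our bound requires $\tilde O(\beta^3/\epsilon)$ visits per pair, and better rates are known with a generative model [8]. Also, like the original analysis of SQL, ours concerns $Q^*$, and the standard conversion to a greedy policy loses a factor of order $\beta$ in accuracy. We do not know whether either loss can be removed under Assumptions 1 and 2 with the same memory.
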